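# SHARP SEMICONCAVITY EXPONENTS FOR AN UNDISCOUNTED EXIT TIME PROBLEM WITH DEGENERATE COST

Claude

*Autonomous unpublished manuscript*

We study the undiscounted exit time problem in a bounded open subset of $\mathbb R^n$, with velocities in the unit ball. The running cost is nonnegative, vanishes on the boundary, and takes comparable values for different controls. For costs that are Lipschitz and linearly semiconcave in the state, the best semiconcavity exponent of the value function is $1$ if $n=2$, $3/5$ if $n=3$, and $1/2$ if $n\ge4$. For costs of class $C^k$ in the state, $k\ge3$, on Lipschitz domains, it is $\max\{1/2,\,k/(n+k-2)\}$. In a ball of dimension $n\geq3$, linear semiconcavity can fail even for a cost that is $C^\infty$ in the state and positive in the interior.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a nonempty bounded open set and let $B$ be the closed unit ball. We consider the control system

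$$\dot y(t)=\alpha(t)\in B,\qquad y(0)=x\in\overline\Omega. \tag{1.1}$$

Given a continuous running cost $L:\overline\Omega\times B\to[0,+\infty)$ and a discount factor $\lambda\ge0$, the value function of the exit time problem is

$$v(x)=\inf_\alpha\int_0^{\tau}e^{-\lambda t}L(y(t),\alpha(t))\,dt, \tag{1.2}$$

where $\tau\le+\infty$ is the first time at which $y$ meets $\partial\Omega$. We say that $v$ is *semiconcave with exponent* $\theta\in(0,1]$ if

$$\Delta_hv(x):=v(x+h)+v(x-h)-2v(x)\le C|h|^{1+\theta} \tag{1.3}$$

whenever $[x-h,x+h]\subset\overline\Omega$. The case $\theta=1$ is called linear semiconcavity. Much of the theory of optimality conditions and singularities rests on such estimates, see [7].

Cannarsa, Pignotti and Sinestrari [5] proved linear semiconcavity for exit time problems with $L\ge c>0$. Cannarsa and Pignotti [4] treated a degenerate cost $L=L(x)\geq 0$, which vanishes on the smooth boundary of $\Omega$ and may also vanish inside. They obtained (1.3) for $\lambda>(1+\theta)c_\Omega$, where $c_\Omega$ is a geometric constant, and linear semiconcavity for every $\lambda>0$ when $\Omega$ is convex. Han [9] proved global semiconcavity for related discounted problems with superlinear Hamiltonians.

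In all these results the relevant time horizon is bounded, either by the lower bound on $L$ or by the discount. When neither is available, uniqueness and stability have been studied, see [11]. We know of no general semiconcavity theorem for this case.

In this paper we determine how much of the result of [4] survives without a discount. We take $\lambda=0$ and assume that, for some $\kappa\ge1$,

$$L=0\ \text{ on }\partial\Omega\times B,\qquad L(x,a)\le\kappa L(x,a')\quad\forall x\in\overline\Omega,\ \forall a,a'\in B. \tag{1.4}$$

The costs of [4] are those with $\kappa=1$. For them a classical reparametrization still gives linear semiconcavity (Remark 3.5). We show that, for $n\ge3$, an arbitrarily weak dependence on the control can destroy this property, and we find the exponent that takes its place.

Let $k$ measure the regularity of $L$ in the state, uniformly in the control. The value $k=2$ stands for Lipschitz and linearly semiconcave costs, as in [4]. An integer $k\ge3$ stands for $C^k$ costs on a Lipschitz domain. Then, for every $\kappa>1$, the best exponent valid for all such costs is

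$$\theta(n,k)=\begin{cases}\dfrac35&\text{if }(n,k)=(3,2),\\[2mm]\max\Big\{\dfrac12,\ \dfrac{k}{n+k-2}\Big\}&\text{otherwise.}\end{cases} \tag{1.5}$$

The estimate holds with this exponent, up to the boundary (Theorem 3.1). For $n\geq 3$, our examples match it up to a constant factor when $n\neq k+2$, and up to a power of a logarithm when $n=k+2$ (Theorem 4.1). Unless $(n,k)=(3,2)$, they have the form

$$L(x,a)=m(x)\,(1+\gamma|a_n|),\qquad\gamma=\kappa-1. \tag{1.6}$$

The Hamilton–Jacobi equation is then the eikonal equation $\|\nabla v\|=m(x)$, for the norm whose unit ball is $B+\gamma[-e_n,e_n]$. These costs have zeros inside $\Omega$. A separate example shows that linear semiconcavity can also fail when $m$ is smooth and vanishes only on $\partial\Omega$ (Theorem 5.1).

Fractional exponents are known to arise from Hölder coefficients [3], and from state constraints or reflection at the boundary [2], [10]. Here the cause is different. Suppose that an optimal trajectory follows a valley of length $\ell$ in which $L\approx\delta$. Carrying a transversal displacement $h$ along the valley costs about $\ell|h|^2$, while removing it costs about $\delta|h|$. So the question is how long a valley can be if no shortcut is to pay. For most $(n,k)$ the extremal valleys lie in a hyperplane. For $(n,k)=(3,2)$ one does better by lifting a plane-filling loop to a slowly rising helix.

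Several ingredients come from earlier work. Time changes of displaced trajectories are used in [4], and the role of singular minimizers as an obstruction to semiconcavity is the subject of [6]. Our valleys are finite versions of the curves of Osgood [12] and Whitney [14]. For another link between Sard-type phenomena and degenerate Hamilton–Jacobi equations, see [8]. Approximating $C^k$ functions by polynomials at a suitable scale is Yomdin's method [15], and the last example adapts the known spiralling gradient lines, see [1].

Section 2 contains the basic comparison estimates. We prove semiconcavity in Section 3 and sharpness in Section 4. Section 5 presents the cost that vanishes only on the boundary.

## 2. Preliminaries.

We denote by $B(x,r)$ the closed ball and by $d(x)$ the distance from $x$ to $\mathbb R^n\setminus\Omega$. A *trajectory* is a $1$-Lipschitz arc. We extend $L$ and $v$ by zero outside $\Omega$, so that

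$$v(x)=\inf\Big\{\int_0^\infty L(y,\dot y)\,dt:\ y\text{ a trajectory},\ y(0)=x\Big\}.$$

The class $\mathcal L_2(M,\kappa)$ consists of the costs that satisfy (1.4), are $M$-Lipschitz in $x$, and obey

$$\Delta_hL(x,a)\le M|h|^2\qquad\text{whenever }[x-h,x+h]\subset\overline\Omega, \tag{2.1}$$

where $\Delta_h$ acts on $x$. For $k\ge3$, a cost in $\mathcal L_2(M,\kappa)$ belongs to $\mathcal L_k(M,\kappa)$ if each $L(\cdot,a)$ agrees on $\overline\Omega$ with a function $\tilde L(\cdot,a)\in C^k(\mathbb R^n)$ whose derivatives of order at most $k$ are bounded by $M$.

Positive constants $C,c$ depend only on $n,k,M,\kappa,\Omega$, and $\approx$ denotes equality up to such factors. We set $m(x)=L(x,0)$, so that $m/\kappa\le L\le\kappa m$ and $m\le Md$. For every Lipschitz arc $\xi$ on $[0,1]$, dynamic programming gives

$$v(\xi(0))-v(\xi(1))\le\kappa\int_0^1m(\xi)|\dot\xi|\,dt. \tag{2.2}$$

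In particular, $v$ is bounded and Lipschitz continuous.

**Lemma 2.1.** *If $L\in\mathcal L_2(M,\kappa)$, then for all $x,z\in\mathbb R^n$*

$$v(x)-v(z)\le\kappa\big(2m(x)+M|x-z|^2\big)|x-z|.$$

*Proof.* We may assume that $x\in\Omega$. For $|\xi|\le d(x)$, (2.1) and $m\ge0$ give $m(x+\xi)\le2m(x)+M|\xi|^2$. If $|x-z|\le d(x)$, apply (2.2) to the segment $[x,z]$. Otherwise replace $z$ by a boundary point nearest to $x$, where $v$ vanishes. $\square$

The following notation is kept until the end of Section 3. We fix $x$, a vector $h$ with $0<|h|\le1$, and a level $\delta\ge M|h|$. We then take $\varepsilon>0$, as small as needed in terms of $h$ and $\delta$, and a trajectory $y$ from $x$ of cost at most $v(x)+\varepsilon$. For $s<t$,

$$\frac1\kappa\int_s^tm(y)\le\int_s^tL(y,\dot y)\le v(y(s))-v(y(t))+\varepsilon. \tag{2.3}$$

Let $T$ be the first time at which $m(y(T))\le\delta$. Then

$$T\le C/\delta,\qquad d(y(t))\ge\delta/M\quad\text{for }t<T. \tag{2.4}$$

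The interval $[0,T)$ is the union of the sets

$$E_\mu=\{t\in[0,T):\mu\le m(y(t))<2\mu\},\qquad\mu=\delta,2\delta,4\delta,\dots,$$

which are empty unless $\mu\le C$.

**Lemma 2.2.** *Let $L\in\mathcal L_2(M,\kappa)$.*

(i) *We have*
$$\Delta_hv(x)\le\int_0^T\Delta_hL(y,\dot y)\,dt+C\delta|h|+2\varepsilon\le MT|h|^2+C\delta|h|+2\varepsilon.$$

(ii) *Let $T'\le T$, let $\phi:[0,T']\to[-\frac12,\frac12]$ be measurable, and set $\eta(t)=h+\int_0^t\phi\,\dot y$. If $|\eta|\le\delta/M$ and $\eta(T')=0$, then*
$$\Delta_hv(x)\le M\int_0^{T'}\big(|\eta|^2+2|\phi||\eta|\big)dt+2\varepsilon.$$

*Proof.* For (i), use the trajectories $y\pm h$ on $[0,T]$ together with (2.3). Lemma 2.1 gives $\Delta_hv(y(T))\le C\delta|h|$, and (2.1) applies by (2.4).

For (ii), the arcs $y\pm\eta$ have velocities $(1\pm\phi)\dot y$. After the time changes $s=\int_0^t(1\pm\phi)$ they become trajectories with control $\dot y(t)$. Hence

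$$v(x\pm h)\le\int_0^{T'}(1\pm\phi)L(y\pm\eta,\dot y)\,dt+v(y(T')).$$

Add these two inequalities and use (2.3), (2.1) and the Lipschitz bound. $\square$

We also need a result from semialgebraic geometry, see [15, Chapter 4].

**Theorem 2.3.** *There is $C=C(n,k)$ with the following property. For every polynomial $P$ of degree less than $k$, the set $\{P\le0\}\cap B(x_0,r)$ has at most $C$ connected components, and any two points of a component are joined within it by an arc of length at most $Cr$.*

## 3. Semiconcavity of the value function.

**Theorem 3.1.** *Let $n,k\ge2$, $\lambda=0$ and $L\in\mathcal L_k(M,\kappa)$. If $k\ge3$, assume that $\Omega$ has Lipschitz boundary. Then*

$$\Delta_hv(x)\le C|h|^{1+\theta(n,k)}\qquad\forall x,h\in\mathbb R^n.$$

We begin with three lemmas. The first uses the fact that a long trajectory in the plane has to turn.

**Lemma 3.2.** *If $n=2$, then $\Delta_hv(x)\le C|h|^2$.*

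*Proof.* Set $\sigma=48\kappa^2|h|$ and $\delta=2M\sigma$. By Lemma 2.2(i) we may assume that $T>\sigma$. For $t\le T-\sigma$ consider the chord $\xi(t)=y(t+\sigma)-y(t)$. On $B(y(t),\sigma)$ the function $m$ lies between $\frac12m(y(t))$ and $\frac32m(y(t))$. So (2.2) and (2.3) give, for small $\varepsilon$,

$$|\xi(t)|\ge\frac{\sigma}{6\kappa^2}=8|h|.$$

Let $[0,t_1]\subset[0,T-\sigma]$ be the largest interval on which the angle between $\xi(t)$ and $\xi(0)$ is at most $\pi/3$. Then

$$4|h|\,t_1\le\Big|\int_0^{t_1}\xi\,dt\Big|=\Big|\int_0^\sigma\big(y(t_1+s)-y(s)\big)ds\Big|\le\sigma\operatorname{diam}\Omega,$$

so $t_1\le C$. If $t_1=T-\sigma$, we apply Lemma 2.2(i).

Otherwise the angle at $t_1$ equals $\pi/3$. Hence $-h=\beta_0\xi(0)+\beta_1\xi(t_1)$ with $|\beta_i|\le1/4$. We apply Lemma 2.2(ii) with

$$T'=t_1+\sigma,\qquad\phi=\beta_0\mathbf 1_{[0,\sigma]}+\beta_1\mathbf 1_{[t_1,t_1+\sigma]},$$

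for which $\int|\phi|\le\sigma/2$, $|\eta|\le\sigma$ and $\eta(T')=0$. In both cases the claim follows as $\varepsilon\to0$. $\square$

In dimension three, either time changes can remove any displacement, or the trajectory is nearly flat at small scales, and therefore short.

**Lemma 3.3.** *Let $n=3$ and $0<T'\le T$. Suppose that the set*

$$K=\Big\{\int_0^{T'}\psi\,\dot y\,dt:\ \|\psi\|_{L^\infty}\le1,\ \Big|\int_0^t\psi\,\dot y\Big|\le1\ \ \forall t\le T'\Big\}$$

*does not contain $B(0,1/4)$. Then $T'\le C_0\delta^{-2/3}$ for a constant $C_0$.*

*Proof.* Since $K$ is convex and symmetric, there is a unit vector $e$ with $|e\cdot z|\le1/4$ on $K$. Regard the pairs $(\psi,\int_0^{\cdot}\psi\dot y)$ as a subspace of $L^\infty\times C([0,T'];\mathbb R^3)$ with the maximum norm. The Hahn–Banach theorem gives $f\in(L^\infty)^*$ and a vector measure $\nu$, with $\|f\|+\|\nu\|\le1/4$, such that

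$$e\cdot\int_0^{T'}\psi\dot y=f(\psi)+\int_{[0,T']}\Big(\int_0^t\psi\dot y\Big)\cdot d\nu(t)\qquad\forall\psi\in L^\infty .$$

Put $q(t)=e-\nu((t,T'])$. By Fubini's theorem $f(\psi)=\int\psi\,q\cdot\dot y$, so the nondecreasing function

$$\Phi(t)=\int_0^t|q\cdot\dot y|+|\nu|([0,t])$$

takes values in $[0,1/4]$. For $s<t$ we have

$$q(t)\cdot(y(t)-y(s))=\int_s^tq\cdot\dot y+\int_{(s,t]}(y-y(s))\cdot d\nu.$$

Since $|q-e|\le1/4$, it follows that

$$|e\cdot(y(t)-y(s))|\le\tfrac14|y(t)-y(s)|+C\big(\Phi(t)-\Phi(s)\big). \tag{3.1}$$

Fix $\mu$ such that $E=E_\mu\cap[0,T']$ has positive measure, and set $w=\sqrt\mu$. Split $E$ into consecutive portions of measure $w$, the last possibly smaller, and choose a point in every other portion. We obtain $t_1<\dots<t_N$ in $E$ with $|E\cap[t_i,t_{i+1}]|\ge w$ and $|E|\le2Nw$.

Write $y_i=y(t_i)$ and $r_{ij}=|y_i-y_j|$. For $i<j$ and small $\varepsilon$, (2.3) and Lemma 2.1 give $w^3(j-i)\le C(w^2r_{ij}+r_{ij}^3)$. Hence

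$$r_{ij}\ge cw,\qquad j-i\le C(r_{ij}/w)^3,\qquad Nw^3\le C. \tag{3.2}$$

Call $i$ *good* if $\Phi(t_j)-\Phi(t_i)\le(j-i)/N$ for all $j>i$. Scanning from left to right, we cover the other indices by disjoint blocks $[i,j)$ with $\Phi(t_j)-\Phi(t_i)>(j-i)/N$. These blocks contain at most $N/4$ indices, so at least $3N/4$ indices are good.

If $i$ is good and $j>i$, then (3.1) and (3.2) yield

$$|e\cdot(y_j-y_i)|\le\frac{r_{ij}}4+\frac{Cr_{ij}^3}{Nw^3}\le\frac{r_{ij}}2\qquad\text{provided that } r_{ij}\le R:=c\,(Nw^3)^{1/2}.$$

So the good points in any set of diameter $R$ have $cw$-separated projections on the plane $e^\perp$. There are at most $C(1+R/w)^2$ of them. Since $R\le C$, we can cover $\Omega$ by $CR^{-3}$ such sets, and

$$N\le CR^{-3}(1+R/w)^2.$$

If $R\le w$, the definition of $R$ gives $N\le C/w$. Otherwise $N\le C/(Rw^2)$, that is, $N^{3/2}\le Cw^{-7/2}$. In both cases $N\le Cw^{-7/3}$, so $|E|\le C\mu^{-2/3}$. Summing over $\mu$ completes the proof. $\square$

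For smoother costs we use that the Hessian of $L$ is small, on average, where $L$ is small.

**Lemma 3.4.** *Let $k\ge3$, $L\in\mathcal L_k(M,\kappa)$ and $|h|\le\delta^{1/k}$, and let $\partial\Omega$ be Lipschitz. Then*

$$\int_{E_\mu}\Delta_hL(y,\dot y)\,dt\le C|h|^2\mu^{-(n-2)/k}.$$

*Proof.* Set $w=\mu^{1/k}$ and $\tilde m=\tilde L(\cdot,0)$. Let $\{x_j\}$ be a maximal $w$-separated subset of $y(E_\mu)$ and put $B_j=B(x_j,w)$. We first claim that

$$|\{t\in E_\mu:y(t)\in B_j\}|\le Cw. \tag{3.3}$$

Let $P$ be the Taylor polynomial of $\tilde m$ at $x_j$ of degree $k-1$, so that $|\tilde m-P|\le C'\mu$ on $B_j$. The set $\{P\le(2+C')\mu\}\cap B_j$ contains $y(E_\mu)\cap B_j$, and $m\le C\mu$ on it. If $s<t$ and $y(s),y(t)$ lie in the same component of this set, then Theorem 2.3, (2.2) and (2.3) give

$$\mu\,|E_\mu\cap[s,t]|\le C\mu w+\kappa\varepsilon.$$

The number of components is bounded, so (3.3) follows.

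At most $Cw^{1-n}$ of the points $x_j$ satisfy $d(x_j)\le w$. By (2.1) and (3.3), their balls contribute at most $C|h|^2w^{2-n}$ to the integral. From now on we consider only the other indices, and we set

$$H_j=w+\max_{i,l}|\partial_i\partial_lm(x_j)|.$$

Since $\mu\le Cw^3$, for $|\xi|\le w$ we have

$$0\le L(x_j+\xi,a)\le\kappa\big(m(x_j+\xi)+m(x_j-\xi)\big)\le CH_jw^2.$$

The second order Taylor polynomial of $L(\cdot,a)$ at $x_j$ is therefore bounded in absolute value by $CH_jw^2$ on $B_j$. This bounds its coefficients:

$$|\nabla_xL(x_j,a)|\le CH_jw,\qquad|D^2_xL(x_j,a)|\le CH_j. \tag{3.4}$$

Thus $\Delta_hL(y,\dot y)\le CH_j|h|^2$ when $t\in E_\mu$ and $y(t)\in B_j$. By (3.3), it remains to prove that

$$\sum_jH_j\le Cw^{1-n}. \tag{3.5}$$

Let $A$ be a large constant. There are at most $Cw^{-n}$ indices, so those with $H_j\le Aw$ contribute at most $CAw^{1-n}$. Among the others, consider those for which the maximum defining $H_j$ is attained at a given pair $(i,l)$, and put $g=\partial_l\tilde m$.

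By (3.4), $|g|\le C_1H_jw$ on $B_j$, with $C_1$ independent of $A$. If $A$ is large, then $|\partial_ig|\ge H_j/4$ on $B_j'=B(x_j,(1+4C_1)w)$. So every line parallel to $e_i$ that meets $B_j$ contains a zero of $g$ in $B_j'$.

If $z_1,\dots,z_J$ are distinct zeros of $g$, listed in order along such a line, Rolle's theorem gives $|\partial_ig(z_s)|\le C|z_{s+1}-z_s|$ for $s<J$. For zeros lying in the balls $B_j'$ we deduce that $\sum_s|\partial_ig(z_s)|\le C$. These balls have bounded overlap, so on each line the sum of $H_j$ over the balls $B_j$ that it meets is at most $C$. Integrating over the lines that meet $\Omega$, we get $w^{n-1}\sum H_j\le C$. Summing over $(i,l)$ proves (3.5). $\square$

*Proof of Theorem 3.1.* Since $v$ is bounded, we may assume that $|h|$ is small. The case $n=2$ is Lemma 3.2, so let $n\ge3$. In each case below we let $\varepsilon\to0$ at the end.

With $\delta=|h|^{1/2}$, Lemma 2.2(i) and (2.4) give $\Delta_hv(x)\le C|h|^{3/2}$.

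If $k\ge3$, we take $\delta=|h|^{k/(n+k-2)}$ and sum Lemma 3.4 over $\mu$. Lemma 2.2(i) gives

$$\Delta_hv(x)\le C|h|^2\delta^{-(n-2)/k}+C\delta|h|\le C|h|^{1+k/(n+k-2)}.$$

If $(n,k)=(3,2)$, we take $\delta=|h|^{3/5}$ and $T'=2C_0\delta^{-2/3}$. When $T\le T'$, Lemma 2.2(i) gives $\Delta_hv(x)\le C|h|^{8/5}$. Otherwise Lemma 3.3 shows that $-h/(4|h|)\in K$. Let $\psi$ be a corresponding function and set $\phi=4|h|\psi$. Then $|\eta|\le5|h|$ and $\eta(T')=0$, so Lemma 2.2(ii) gives

$$\Delta_hv(x)\le CT'|h|^2\le C|h|^{8/5}.\qquad\square$$

**Remark 3.5.** If $\kappa=1$, then $v$ is linearly semiconcave, by the Maupertuis reparametrization. First, $\Delta_h(m^2)\le C|h|^2$ on $\mathbb R^n$. This follows from $m\le Md$ where $d\le|h|$, and from (2.1) and the Lipschitz bound elsewhere. Next, let $\xi(t)=y(s(t))$, where $\dot s=m(y(s))$ and $s(0)=0$. By (2.3),

$$\frac12\int_0^1\big(|\dot\xi|^2+m^2(\xi)\big)dt\le v(x)-v(\xi(1))+\varepsilon.$$

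Now apply (2.2) to the arcs $\xi\pm(1-t)h$, use $2ab\le a^2+b^2$, and add.

**Remark 3.6.** The second condition in (1.4) cannot be dropped. Let $L=\vartheta(x)(|x|^2+|a|)$, where $\vartheta\in C_c^\infty(\Omega)$ is nonnegative and equals $1$ near $0\in\Omega$. Then $v(0)=0$ and $v(x)\ge|x|$ near $0$, so $v$ has no semiconcavity modulus.

## 4. Sharpness of the exponents.

For small $r>0$ we set

$$\omega_*(r)=\begin{cases}r^{\theta(n,k)}&\text{if }n\ne k+2,\\ r^{1/2}\,|\log r|^{-(k+1)/2}&\text{if }n=k+2.\end{cases}$$

Note that $\theta(k+2,k)=1/2$.

**Theorem 4.1.** *Let $n\ge3$, $k\ge2$, $\kappa>1$, $M>0$ and $\lambda=0$.*

(i) *There are a point $x_0\in\Omega$, costs $L_j\in\mathcal L_k(M,\kappa)$ and nonzero vectors $h_j\to0$ such that the corresponding value functions satisfy*
$$\Delta_{h_j}v_j(x_0)\ge c\,|h_j|\,\omega_*(|h_j|).$$

(ii) *Let $\omega$ be a positive function with $\omega(r)=o(\omega_*(r))$ as $r\to0$. There are a single cost $L\in\mathcal L_k(M,\kappa)$, points $x_j$ converging in $\Omega$, and nonzero vectors $h_j\to0$ such that*
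$$\frac{\Delta_{h_j}v(x_j)}{|h_j|\,\omega(|h_j|)}\to+\infty.$$

*Unless $(n,k)=(3,2)$, these costs have the form (1.6).*

We work at a large scale and shrink at the end. A *track* is a smooth unit speed curve $Y$, defined on $\mathbb R$, such that $Y(0)=0$, $|Y^{(j)}|\le C_j$ for all $j\ge1$, and

$$|t-s|\le C(r+r^{k+1}),\qquad r=|Y(t)-Y(s)|,\qquad\forall s,t\in\mathbb R. \tag{4.1}$$

It has *size* $(N,S)$ if $Y([0,N])\subset B(0,S)$ and $S^{k+1}\ge N+1$. In the families below, all constants are independent of $N$.

**Lemma 4.2.** *For arbitrarily large $N$ there are tracks in $\mathbb R^{n-1}$ of size $(N,S)$, where*

$$S\approx N^{1/\min\{n-1,\,k+1\}}\ \text{ if }n\ne k+2,\qquad S\approx N^{1/(k+1)}\log N\ \text{ if }n=k+2.$$

*Proof.* We construct paths $\Gamma_\nu$ in the integer lattice, of length $N_\nu$. Each lies in a box $R_\nu$ and joins the two faces orthogonal to $e_1$. Its *prolongation* is obtained by attaching outward half-lines parallel to $e_1$ at both ends.

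Let $\Gamma_0=R_0=[0,e_1]$. At step $\nu\ge1$, translate so that $R_{\nu-1}=\prod_l[0,s_l]$. Let $i\in\{1,\dots,n-1\}$ be congruent to $\nu$ modulo $n-1$, and let $g=\lceil3^{\nu/(k+1)}\rceil$.

- If $i=1$, put a copy of $\Gamma_{\nu-1}$ in each box $R_{\nu-1}+l(s_1+g)e_1$, $l=0,1,2$, reflecting the middle one in the first coordinate. Join consecutive copies by segments of length $g$ parallel to $e_1$.
- If $i\ne1$, extend $\Gamma_{\nu-1}$ by length $g$ at both ends, parallel to $e_1$, and take the translates by $l(s_i+g)e_i$, $l=0,1,2$. Join the right ends of the first two strands, and the left ends of the last two, by crossbars parallel to $e_i$.

Each side of the box is tripled once in every $n-1$ steps, and grows by at most a further $2g$ at each step. Hence

$$\operatorname{diam}R_\nu\le C\sum_{j=0}^\nu3^{\frac{\nu-j}{n-1}+\frac j{k+1}}.$$

Since $0\le N_\nu-3N_{\nu-1}\le C\operatorname{diam}R_\nu$, we get $N_\nu\approx3^\nu$. So the diameter is at most the stated $S$, with $N=N_\nu$.

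We prove (4.1) for the prolongations by induction, with one constant $C\ge2$ such that $N_\nu\le C3^\nu$ for all $\nu$. Take two points at distance $r$. If $r\ge g$, the arc between them has length at most $N_\nu+r\le Cr^{k+1}+r$.

Suppose that $r<g$. If $i=1$, both points lie on a single copy of $\Gamma_{\nu-1}$ together with the straight pieces attached to it, and the inductive hypothesis applies. If $i\ne1$, the three strands, including the half-lines, are at mutual distance at least $g$. Moreover, each crossbar is at distance at least $g$ from the rest of the curve, except for the two straight pieces attached to it. So either both points lie on one strand and the inductive hypothesis applies, or the arc between them has at most one corner and length at most $2r$. This proves (4.1). In particular, the paths are simple.

Finally, we round every corner by the same smooth simple arc, within distance $1/4$ of the vertex. This changes lengths and distances by bounded factors. A translation and an enlargement of $S$ by a constant factor complete the proof. $\square$

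**Lemma 4.3.** *Let $k=2$. For arbitrarily large $N$ there are tracks $Y$ in $\mathbb R^3$ of size $(N,S)$, with $S\approx N^{3/7}$, and smooth unit vector fields $q(t)$ such that*

$$q\cdot\dot Y=0,\qquad|\dot q|\le C/N.$$

*Proof.* Run the preceding construction in the plane. At the last step use $i=2$ and only two strands, joined by crossbars at both ends. The same argument gives a smooth closed unit speed curve $Z$, of arbitrarily large period $\ell$ and diameter at most $C\ell^{1/2}$, which satisfies (4.1) for $|t-s|\le\ell/2$.

Translate $Z$ so that it has mean zero. Then $|Z|\le C\ell^{1/2}$. Since $Z$ comes from a simple lattice loop, its length in a disc of radius $r\ge1$ is at most $Cr^2$. Hence $\int_0^\ell|Z|^2\approx\ell^2$. Define

$$P(t)=-\ell^{-5/3}\int_0^tZ,\qquad z(t)=P(t)\cdot Z(t)+\ell^{-5/3}\int_0^t|Z|^2.$$

The function $P$ is periodic, and

$$|P|\le C\ell^{-1/6},\qquad|\dot P|\le C\ell^{-7/6},\qquad\dot z=P\cdot\dot Z,\qquad z(t+\ell)-z(t)\equiv\varrho\approx\ell^{1/3}.$$

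We check (4.1) for the curve $W=(Z,z)$. Write $t=s+j\ell+\sigma$, with $j\in\mathbb Z$ and $|\sigma|\le\ell/2$, and let $r=|W(t)-W(s)|$. Then $|\sigma|\le C(r+r^3)$, and therefore

$$\ell^{-2/3}|\sigma|\le\min\{|\sigma|,|\sigma|^{1/3}\}\le Cr.$$

By the definition of $z$,

$$|z(s+\sigma)-z(s)|\le Cr+C\ell^{-2/3}|\sigma|\le Cr.$$

It follows that $|j|\varrho\le Cr$, and so $|j|\ell\le|j|^3\ell\le Cr^3$. This proves (4.1).

Set $N=\ell^{7/6}$. On $[0,N]$ we have $|W|\le C\ell^{1/2}=CN^{3/7}$. The field $q=(-P,1)/\sqrt{1+|P|^2}$ is orthogonal to $\dot W$ and satisfies $|\dot q|\le C/N$. Since $1\le|\dot W|\le2$ for large $\ell$, it remains only to translate $W$ and parametrize it by arc length. $\square$

The next lemma turns a track into a valley with no profitable shortcut.

**Lemma 4.4.** *Let $Y$ be a track and let $\rho$ be the distance to $Y(\mathbb R)$. There are a constant $r_0>0$ and smooth functions $U,\Lambda$ on the ambient space such that:*

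(i) *where $\rho\le2r_0$, the point $Y(U(X))$ is the unique point of the track nearest to $X$, $|\nabla U|\le2$, and $|D^jU|\le C_j$ for $j\ge1$;*

(ii) *$\Lambda\ge\max\{|\nabla U|,1/2\}$ everywhere, $\Lambda=|\nabla U|+\rho^2$ where $\rho\le r_0$, and $\Lambda=1$ on the track;*

(iii) *$|D^j\Lambda|\le C(1+\rho)^{k-j}$ for $0\le j\le k$.*

*Proof.* By (4.1), the parameters $t$ with $|X-Y(t)|\le4r_0$ lie in an interval of length $Cr_0$. If $r_0$ is small, $|X-Y(t)|^2$ is uniformly convex on this interval. So the nearest parameter $\pi(X)$ is well defined and smooth on $\{\rho<4r_0\}$, with bounded derivatives, and

$$\nabla\pi=\frac{\dot Y(\pi)}{1-(X-Y(\pi))\cdot\ddot Y(\pi)},\qquad\frac12\le|\nabla\pi|\le2.$$

On the complement of the track we use two constructions from [13, Chapter VI]. The first is a smooth partition of unity $\{\varphi_Q\}$ with bounded overlap and $|\nabla\varphi_Q|\le C/\rho$, whose supports have diameter comparable to their distance from the track. The second is a smooth function $\tilde\rho\approx\rho$ with $|D^j\tilde\rho|\le C_j\rho^{1-j}$.

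Let $Y(t_Q)$ be a point of the track nearest to $\operatorname{supp}\varphi_Q$, and set $U_1=\sum t_Q\varphi_Q$. If $Y(t)$ is nearest to $X\in\operatorname{supp}\varphi_Q$, then (4.1) gives $|t_Q-t|\le C(\rho+\rho^{k+1})$ at $X$. Hence

$$|\nabla U_1|=\Big|\sum(t_Q-t)\nabla\varphi_Q\Big|\le C(1+\rho^k),$$

and $|U_1-\pi|\le C$ where $0<\rho<4r_0$.

Let $\chi$ and $\chi_1$ be fixed smooth nonincreasing functions of $\rho$, passing from $1$ to $0$ on $[r_0,2r_0]$ and on $[2r_0,3r_0]$ respectively. Define

$$U=\chi_1\pi+(1-\chi_1)U_1,\qquad\Lambda=\chi\,(|\nabla\pi|+\rho^2)+A(1-\chi)\tilde\rho^{\,k}.$$

Since $|\nabla U|\le C(1+\rho^k)$, all the assertions hold if the constant $A$ is large enough. $\square$

**Lemma 4.5.** *Let $Y$ be a track given by Lemma 4.2 or Lemma 4.3, with $N$ large, and let $\Omega=\{|x|<4\}$. There are a cost $L\in\mathcal L_k(C,\kappa)$, compactly supported in $\Omega$, and a vector $h$ such that*

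$$|h|=\frac{S^{1-k}}N,\qquad\Delta_hv(0)\ge c\,S^{-k}|h|.$$

*In the case of Lemma 4.2, $L$ has the form (1.6).*

*Proof.* We call the two cases *flat* (Lemma 4.2) and *helical* (Lemma 4.3). In the flat case we place the track in $\{X_n=0\}$ and regard $\rho,\chi,U,\Lambda$ as independent of $X_n$.

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that vanishes only at $0$ and equals $1$ outside $(-1,1)$. Set

$$b=1-\chi\,\big(1-\beta(U-N)\big),\qquad V=\int_U^N\beta(s-N)\,ds.$$

Then $b\ge\beta(U-N)$, with equality on the track, and $|\nabla V|\le b|\nabla U|$. With $\gamma=\kappa-1$, define

$$G(X,a)=\begin{cases}\big(b\Lambda+S^{k-2}X_n^2\big)(1+\gamma|a_n|)&\text{(flat)},\\[1mm] b\Lambda+\min\limits_{s\in\mathbb R}\Big\{|X-Y(s)|^2+\dfrac\gamma2\,b(X)\,|q(s)\cdot a|\Big\}&\text{(helical)}.\end{cases}$$

In both cases $G\ge b/2$ and $G(X,a)\le\kappa G(X,a')$.

Take nonnegative $\vartheta_0,\vartheta_1\in C_c^\infty(\Omega)$ such that $\vartheta_0=1$ on $B(0,3)$, $\vartheta_1=0$ on $B(0,1)$, and $\vartheta_1=1$ where $2\le|x|\le3$. Put

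$$F(X,a)=\vartheta_0(X/S)\,G(X,a)+S^k\vartheta_1(X/S)(1+\gamma|a_n|),\qquad L(x,a)=S^{-k}F(Sx,a).$$

The function $b\Lambda$ satisfies the bounds of Lemma 4.4(iii), and $\rho\le4S$ on $B(0,4S)$. So in the flat case $L$ has the form (1.6), with $m$ bounded in $C^k$ independently of $N$. In the helical case only parameters with $|Y(s)|\le CS$ matter, so $L(\cdot,a)$ is a minimum of functions uniformly bounded in $C^2$. In both cases $L\in\mathcal L_k(C,\kappa)$.

Let $\hat v$ be the value function of $F$, so that $v(x)=S^{-k-1}\hat v(Sx)$. Following the track up to $Y(N)$ and resting there, we see that

$$\hat v(0)\le\int_0^N\beta(t-N)\,dt=V(0)\le N.$$

Set $\hat h=S^{2-k}/N$. Let $e=e_n$ in the flat case and $e=q(0)$ in the helical case. The lemma follows, with $h=\hat he/S$, once we prove that

$$\hat v(\pm\hat he)\ge V(0)+c\,\hat h. \tag{4.2}$$

Let $X(\cdot)$ be a trajectory from $\pm\hat he$, and note that $U(X(0))=0$. We may assume that its cost is less than $N+1$. Crossing the shell $2S\le|X|\le3S$ costs at least $S^{k+1}\geq N+1$, so the trajectory stays in $B(0,3S)$, where $F\ge G\ge b/2$. Therefore, along a sequence of times tending to infinity, $b\to0$, and hence $U\to N$ and $V\to0$. It follows that

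$$\int_0^\infty F(X,\dot X)\,dt\ge V(0)+\int_0^\infty\mathcal E\,dt,\qquad\mathcal E:=G(X,\dot X)-b|\nabla U|\ge0. \tag{4.3}$$

Define the height $\zeta=X_n$ in the flat case and $\zeta=q(U)\cdot(X-Y(U))$ in the helical case. Initially $|\zeta|=\hat h$ and $\rho\le\hat h<r_0/2$. Let $t^*$ be the first time at which

$$\rho=r_0,\qquad\text{or}\qquad U=N-1,\qquad\text{or}\qquad|\zeta|=\hat h/2.$$

This time is finite, and $b=1$ on $[0,t^*]$. We claim that, almost everywhere on this interval,

$$\mathcal E\ge c\Big(\rho^2+S^{k-2}\hat h^2+\Big|\frac{d\zeta}{dt}\Big|\Big). \tag{4.4}$$

In the flat case this is immediate from Lemma 4.4(ii).

In the helical case $k=2$ and $\hat h=1/N$. Let $s$ attain the minimum in $G(X,\dot X)$ and put $r=|X-Y(s)|$. Then

$$\mathcal E\ge r^2+\frac\gamma2|q(s)\cdot\dot X|,\qquad\frac1{2N}\le|\zeta|\le\rho\le r\le C,$$

where the last bound comes from comparing $s$ with the parameter $U$. Since $|Y(s)-Y(U)|\le2r$, (4.1) gives $|s-U|\le Cr$. Because $q\cdot\dot Y=0$,

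$$\nabla\zeta=q(U)+\big[\dot q(U)\cdot(X-Y(U))\big]\nabla U.$$

Hence $|\nabla\zeta-q(s)|\le Cr/N\le Cr^2$. So $|d\zeta/dt|\le|q(s)\cdot\dot X|+Cr^2\le C\mathcal E$, and (4.4) is proved.

We now integrate (4.4) over $[0,t^*]$.

- If $\rho=r_0$ at $t^*$, then $\rho\ge r_0/2$ during a time at least $r_0/2$. So $\int\mathcal E\ge c$.
- If $U=N-1$ at $t^*$, then $t^*\ge(N-1)/2$. So $\int\mathcal E\ge cNS^{k-2}\hat h^2=c\hat h$.
- If $|\zeta|=\hat h/2$ at $t^*$, the last term of (4.4) gives $\int\mathcal E\ge c\hat h$.

In every case (4.3) yields (4.2). $\square$

*Proof of Theorem 4.1.* We apply Lemma 4.5 to the tracks of Lemma 4.3 if $(n,k)=(3,2)$, and to those of Lemma 4.2 otherwise. Up to constant factors, the parameters are as follows.

| Case | $N$ | $\lvert h\rvert=S^{1-k}/N$ |
|---|---|---|
| $(n,k)=(3,2)$ | $S^{7/3}$ | $S^{-10/3}$ |
| $n<k+2$, $k\ge3$ | $S^{n-1}$ | $S^{-(n+k-2)}$ |
| $n=k+2$ | $(S/\log S)^{k+1}$ | $S^{-2k}(\log S)^{k+1}$ |
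| $n>k+2$ | $S^{k+1}$ | $S^{-2k}$ |

In each case $S^{-k}\approx\omega_*(|h|)$. So, for arbitrarily small $h$, we have a cost with $\Delta_hv(0)\ge c|h|\omega_*(|h|)$.

If $B(x_0,4r)\subset\Omega$ and $r\le1$, the cost $r^{k+1}L((x-x_0)/r,a)$ belongs to $\mathcal L_k(Cr,\kappa)$ and has value function $r^{k+2}v((x-x_0)/r)$. Fixing $r$ small proves (i).

For (ii), choose disjoint balls $B(x_j,4r_j)\subset\Omega$, with centers converging in $\Omega$ and $C\sum r_j\le M$. Place a rescaled cost in the $j$-th ball, with $N$ so large that its increment $h_j$ satisfies $|h_j|\le r_j$ and

$$\Delta_{h_j}v_j(x_j)\ge j\,|h_j|\,\omega(|h_j|).$$

This is possible because $\omega=o(\omega_*)$. The sum of these costs belongs to $\mathcal L_k(M,\kappa)$. It vanishes on the boundary of each ball, so its value function equals $v_j$ in the $j$-th ball. $\square$

**Remark 4.6.** Theorem 4.1 also limits the estimates that can hold uniformly in the discount, because the discounted value functions $v_\lambda$ converge to $v$ as $\lambda\to0$. Indeed, an almost optimal trajectory for $v_\lambda$ meets $\{m\le C\sqrt\lambda\}$ before time $\lambda^{-1/2}$. Hence

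$$v_\lambda\le v\le e^{\sqrt\lambda}v_\lambda+\sup\{v(z):m(z)\le C\sqrt\lambda\},$$

and the supremum tends to $0$ since $v$ is continuous and vanishes on $\{m=0\}$.

**Remark 4.7.** For $(n,k)=(3,2)$ the flat construction gives the exponent $2/3$. So the best exponent within the subclass (1.6) lies in $[3/5,2/3]$ in this case. We have not determined it, nor whether the modulus in Theorem 3.1 can be improved by a logarithmic factor when $n=k+2$.

## 5. A cost vanishing only on the boundary.

For $C^\infty$ data, Theorem 3.1 gives every exponent less than $1$. We now show that the exponent $1$ can fail at an interior point, even if the domain is convex and the cost is positive inside it.

**Theorem 5.1.** *Let $\Omega$ be the open unit ball of $\mathbb R^n$, $n\ge3$, and let $\lambda=0$. There are $m\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, and $x_0\in\Omega$ such that, for every $\gamma>0$, the value function of the cost (1.6) satisfies*

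$$\lim_{h\to0}\frac{v(x_0+he_n)+v(x_0-he_n)-2v(x_0)}{h^2}=+\infty.$$

*Proof.* Write $r=|x|$, $s=(1-r^2)^{-1}$ and $s'=2rs^2$. Consider the spiral $\xi(r)=r(\cos s,\sin s,0,\dots,0)$ and the function

$$u(x)=e^{-s}\Big[1+\frac{r\,s'^2}{1+r^2s'^2}\,(x_1\sin s-x_2\cos s)\Big].$$

It is $C^1$ in $\Omega$, smooth away from the origin and even in $x_n$, and it tends to zero at $\partial\Omega$. A computation in polar coordinates gives

$$\nabla u(\xi(r))=-\frac{e^{-s}s'}{1+r^2s'^2}\;\xi'(r),\qquad|\xi'(r)|^2=1+r^2s'^2. \tag{5.1}$$

For $1/8\le r<1$ set

$$m_0=\big(|\nabla u|^2+e^{-2s}|x-\xi(r)|^2\big)^{1/2}.$$

In this region every derivative of $e^s\nabla u$ and of $\xi(|x|)$ is bounded by a constant times a power of $s$. By (5.1), $e^s|\nabla u|\ge c$ on the spiral. Moving along the sphere of radius $r$, we deduce that $e^s|\nabla u(x)|\ge c-Cs^J|x-\xi(r)|$ for some $J$. Hence $e^sm_0\ge cs^{-J}$. Therefore $m_0$ is smooth and positive, and all its derivatives tend to zero at $\partial\Omega$.

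Interpolating with a large constant inside $B(0,1/4)$, we obtain $m_0\in C^\infty(\overline\Omega)$ with $m_0>0$ and $m_0\ge|\nabla u|$ in $\Omega$. We take

$$m=m_0+x_n^2(1-|x|^2),\qquad x_0=\xi(1/2).$$

Let $\bar y$ be the trajectory that follows the spiral outwards from $x_0$ at unit speed. By (5.1) its cost is $u(x_0)$, so $v(x_0)\le u(x_0)$. Along $\bar y$ we have $dt\ge r\,ds$. Thus it never exits, and

$$\int_0^\infty(1-|\bar y|^2)\,dt\ge\int_{4/3}^\infty\frac{ds}{2s}=+\infty. \tag{5.2}$$

Any trajectory $y$ of finite cost comes arbitrarily close to $\partial\Omega$. So its cost is at least $u(y(0))+\int_0^\tau\mathcal E\,dt$, where

$$\mathcal E=\big[m_0(y)+\nabla u(y)\cdot\dot y\big]+y_n^2(1-|y|^2)+\gamma\,m(y)|\dot y_n|$$

is a sum of three nonnegative terms.

Suppose that the conclusion is false. Since $u(x_0+he_n)=u(x_0)+O(h^2)$, there are a number $A$, a sequence of nonzero numbers $h\to0$, and trajectories $y^h$ from $x_0+he_n$ with $\int\mathcal E\le Ah^2$. Along a subsequence, $y^h$ converges locally uniformly to a trajectory $y$ from $x_0$.

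For $T$ less than the exit time of $y$, the first term of $\mathcal E$ gives in the limit

$$\int_0^Tm_0(y)\,dt+u(y(T))-u(x_0)=0.$$

This forces $|\nabla u(y)|=m_0(y)>0$ and $\dot y=-\nabla u/|\nabla u|$. By (5.1), $y=\bar y$.

Now fix any $T>0$. For small $h$, the function $m(y^h)$ has a positive lower bound on $[0,T]$ that does not depend on $h$. The third term of $\mathcal E$ then gives $y^h_n=h+O(h^2)$ on $[0,T]$. Dividing the integral of the second term by $h^2$ and letting $h\to0$, we obtain $\int_0^T(1-|\bar y|^2)\,dt\le A$. Since $T$ is arbitrary, this contradicts (5.2). $\square$
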